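# THE PRICE OF THE EMPIRICAL TRANSFORMATION IN CONDITIONAL DENSITY AND REGRESSION FUNCTION ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The empirical transformation replaces each covariate by its rank. We study what this costs in mean integrated squared error, for covariates in $[0,1]^d$.

First, every estimator of a bounded conditional density with a Lipschitz likelihood ratio can be converted into a rank estimator. The new risk is at most $1+\eta$ times the original risk at sample size $(1-\eta)n$, plus $O(n^{-2/3})$. The comparison holds at the same design when the log design density is Lipschitz, and against the worst design otherwise.

Second, we find the local asymptotic minimax risk of rank estimators in continuously differentiable models that are bounded away from zero and have metric entropy $o(1/\varepsilon)$, at designs with a positive continuous density. It is $n^{-2/3}$ times an explicit integral times the minimax constant of isotonic regression.

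Both results extend to regression with Gaussian errors. There, ranks attain the exact minimax constant in every bounded Lipschitz model whose minimax risk over all designs is of larger order than $n^{-2/3}$.

*Key Words and Phrases:* conditional density, empirical transformation, exact minimax constant, rank estimator, regression function.

---

Suppose that we observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$ with values in $[0,1]^d\times[0,1]^q$. The unknown law $P$ of $X$ is called the design, and $f(y|x)$ is the conditional density of $Y$ given $X=x$. The risk of an estimator $\widehat f$ is

$$R(\widehat f;f,P)=E\iint\{\widehat f(y|x)-f(y|x)\}^2\,\mathrm dy\,P(\mathrm dx).$$

Write $G_n(x)$ for the vector of the $d$ marginal empirical distribution functions, evaluated at the coordinates of $x$. We call $\widehat f$ a *rank estimator* if $\widehat f(\cdot|x)$ depends only on $G_n(x)$ and the pairs $(G_n(X_i),Y_i)$.

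For $d=q=1$, Moriyama and Maesono (2020) built on Ćwik and Mielniczuk (1989) to propose the rank estimator

$$\frac1{nh^2}\sum_{i=1}^nK\Big(\frac{Y_i-y}{h}\Big)K\Big(\frac{G_n(X_i)-G_n(x)}{h}\Big),$$

which avoids the random denominator in the estimator of Rosenblatt (1969). They computed its pointwise mean squared error for smooth designs. They also compared it with the ratio estimator and with the rank estimator of Faugeras (2009), and no method won throughout. Such comparisons concern particular formulas. They leave open how much accuracy the transformation itself loses when the transformed data are used in the best way.

Yang (1981) and Stute (1984) studied kernel regression on ranks. Kerkyacharian and Picard (2004) and Chagny (2013) obtained adaptive rates, with smoothness imposed after the transformation. Gordon and Olshen (1980) proved the consistency of multivariate partitioning rules that are invariant under monotone transformations. Ki and Guntuboyina (2026) obtained the rate $n^{-2/3}$, up to logarithms, for sums of trees under a variation bound. On the rank scale the target is a composite function, so the methods of Horowitz and Mammen (2007) and Baraud and Birgé (2014) are also relevant. They give rates, without sharp constants, in models with known approximation properties.

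Sharp constants for conditional densities were found by Efromovich (2007), who used the untransformed covariates. The exact information in ranks was determined for certain finite-dimensional parameters by Bickel and Ritov (1997), Hoff et al. (2014) and Segers et al. (2014). Here we treat whole functions, arbitrary estimators and exact constants.

Let $|x|$ be the maximum norm. For $B\ge1$, let $\mathcal L_B$ be the set of conditional densities with $0<f\le B$ and

$$\Big[\int\Big\{\frac{f(y|x')}{f(y|x)}-1\Big\}^4f(y|x)\,\mathrm dy\Big]^{1/4}\le B|x-x'|\qquad\text{for all }x,x'.\tag{1}$$

Condition (1) holds for some $B$ whenever $f$ is bounded away from zero and Lipschitz in $x$, uniformly in $y$.

**Theorem 1** *Let $0<\eta<1$, and let $\widehat f$ be any estimator based on $N=\lfloor(1-\eta)n\rfloor$ untransformed observations. There is a rank estimator $\widehat f^{*}$, based on $n$ observations, such that the following hold for every $f\in\mathcal L_B$, with $C$ depending only on $d,B,\eta$.*

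(a) *If $P$ has a density $g$ on $[0,1]^d$ and $\log g$ is $B$-Lipschitz, then*
$$R(\widehat f^{*};f,P)\le(1+\eta)R(\widehat f;f,P)+Cn^{-2/3}.$$

(b) *For every design $P$, including discrete and singular ones,*
$$R(\widehat f^{*};f,P)\le(1+\eta)\sup_{P'}R(\widehat f;f,P')+Cn^{-2/3}.$$

**Proof:** *Given in the appendix.*

The construction has three steps. After guessing the marginal quantile functions, we recover from the ranks a point $\widetilde X_i$ within about $n^{-1/3}$ of $X_i$. The pairs $(\widetilde X_i,Y_i)$ do not follow the model, and an arbitrary estimator may fail completely on them. Rejection sampling would repair their law, but the acceptance probabilities depend on the unknown $f$. These probabilities are nearly constant, however, so in the second step we draw $\exp(Cn^{1/3})$ subsamples blindly, and one of them does as well. In the third step a validation sample selects among the results, at a cost of order $n^{1/3}/n$.

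Running an estimator on many modified samples and then selecting is an idea used by Hopkins et al. (2022) and Ben-David et al. (2023) to transfer learnability. Replacing an unknown sampler by a list of blind draws is familiar from Harsha et al. (2010) and Chatterjee and Diaconis (2018). The new step is to use thinning to remove the error in the covariates, which preserves the leading constant.

**Remark 1** In case (a), suppose that the risk of $\widehat f$ is asymptotic to $A(f,P)N^{-a}$ with $a<2/3$. Letting $\eta\to0$ slowly gives a rank estimator with risk at most $\{A(f,P)+o(1)\}n^{-a}$. Thus adaptation and design-dependent constants are inherited.

Moreover, the risk of a rank estimator does not change under increasing bijections of the coordinates. Hence the right side of (a) may be evaluated in the most favourable coordinates in which the assumptions hold, and these coordinates need not be known.

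For a model $\mathcal F$, let $\mathcal R_n(\mathcal F)$ be the minimax risk over $f\in\mathcal F$ and all designs. Let $\mathcal R_n^*(\mathcal F)$ be the same quantity for rank estimators. To compare them at equal sample sizes, put

$$e_n=\inf_{\varepsilon>0}\{\varepsilon^2+n^{-1}\log N_0(\varepsilon)\},$$

where $N_0(\varepsilon)$ is the $L^2$ covering number of $\{f(\cdot|0):f\in\mathcal F\}$, with centres in this set. This quantity involves only a single value of the covariate.

**Theorem 2** *Let $\mathcal F\subset\mathcal L_B$ be any model whose members satisfy $f\ge1/B$. For $0<\eta<1$ there is $C=C(d,B,\eta)$ such that*
$$\mathcal R_n(\mathcal F)\le\mathcal R_n^*(\mathcal F)\le(1+\eta)\mathcal R_n(\mathcal F)+C(n^{-2/3}+e_n).$$
*In particular, $\mathcal R_n^*(\mathcal F)/\mathcal R_n(\mathcal F)\to1$ whenever $n^{-2/3}+e_n=o(\mathcal R_n(\mathcal F))$.*

**Proof:** *Given in the appendix.*

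We next turn to small models, in which the term $n^{-2/3}$ dominates, and find its coefficient. Let $\mathcal M(s)$ be the minimax squared $L^2$ risk for a nondecreasing function $\varphi:[0,1]\to[0,1]$ in the white noise model

$$\mathrm dZ(t)=\varphi(t)\,\mathrm dt+s\,\mathrm dW(t).\tag{2}$$

The minimax constant of isotonic regression is

$$\kappa=\sup_{s>0}s^{-4/3}\mathcal M(s)=\lim_{s\to0}s^{-4/3}\mathcal M(s)\in(0,\infty).$$

The existence and finiteness of the limit are verified in the appendix.

We call a model *smooth* if its members satisfy $1/B\le f\le B$, and the derivatives $\partial_jf=\partial f/\partial x_j$ are bounded by $B$ and equicontinuous in $x$, uniformly in $y$ and $f$. For such $f$, put

$$A_{jl}(x)=\int\partial_jf\,\partial_lf\,\mathrm dy,\qquad I_{jl}(x)=\int\frac{\partial_jf\,\partial_lf}{f}\,\mathrm dy.$$

We call $P$ *regular* if it has a positive continuous density $g$ on $[0,1]^d$. Let $g_j$ be its marginal densities and $T_j$ its marginal quantile functions. Let $A_j(t)$ and $I_j(t)$ be the conditional means of $A_{jj}(X)$ and $I_{jj}(X)$ given that the $j$th coordinate of $X$ equals $t$. With $0/0=0$, define

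$$\Pi(f,P)=\kappa\sum_{j=1}^d\int_0^1\frac{A_j(t)}{I_j(t)^{2/3}}\,g_j(t)^{1/3}\,\mathrm dt.\tag{3}$$

A sequence of designs $P_n$ is *local to* $P$ if every $P_n$ has the copula of $P$, and its marginal quantile functions $T_{nj}$ converge uniformly to $T_j$ and are bi-Lipschitz bijections of $[0,1]$ with a constant independent of $n$.

**Theorem 3** *Let $f$ belong to a smooth model, let $P$ be regular, and let $\varepsilon>0$. For every sequence of rank estimators $\widehat f_n$, even one that depends on $f$ and $P$, there is a sequence $P_n$ local to $P$ such that*
$$\liminf_{n\to\infty}n^{2/3}R(\widehat f_n;f,P_n)\ge\Pi(f,P)-\varepsilon.$$

**Proof:** *Given in the appendix.*

**Theorem 4** *Let $\mathcal F$ be a smooth model whose covering numbers in the supremum norm satisfy $\log N_\infty(t)=o(1/t)$ as $t\to0$. For every $\varepsilon>0$ there are rank estimators $\widehat f_n$, depending only on $\mathcal F$ and $\varepsilon$, such that*
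$$\limsup_{n\to\infty}n^{2/3}R(\widehat f_n;f,P_n)\le\Pi(f,P)+\varepsilon$$
*for every $f\in\mathcal F$, every regular $P$ and every sequence $P_n$ local to $P$.*

**Proof:** *Given in the appendix.*

**Remark 2** In the setting of Theorem 4, $\Pi(f,P)n^{-2/3}$ is the local asymptotic minimax risk of rank estimators. It does not depend on the model, and it is a sum over the covariates even when they are dependent and interact.

It is positive unless $f$ does not depend on $x$. Taking $\widehat f\equiv f$ therefore shows that the remainder in Theorem 1(b) cannot be improved. The proof of Theorem 3 allows the estimator to see the exactly transformed covariates, so this loss is not caused by estimating the transformation.

We now consider regression. Let $Y=m(X)+\sigma\xi$, where $\xi$ is standard normal and independent of $X$, and $\sigma>0$ is known. The risk is $E\int(\widehat m-m)^2\,\mathrm dP$. Here $\mathcal L_B$ denotes the $B$-Lipschitz functions bounded by $B$. A model is smooth if its members and their first derivatives are bounded by $B$ and the derivatives are equicontinuous.

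**Theorem 5** *Theorems 1–4 hold for this regression problem, with constants that may also depend on $\sigma$. The term $e_n$ can be omitted, and* (3) *is replaced by*
$$\Pi(m,P)=\kappa\,\sigma^{4/3}\sum_{j=1}^d\int_0^1\Big[\int\{\partial_jm(x)\}^2g(x)\,\mathrm dx_{-j}\Big]^{1/3}\mathrm dx_j,$$
*where the inner integral is over the coordinates other than $x_j$. In particular, every $\mathcal F\subset\mathcal L_B$ with $n^{2/3}\mathcal R_n(\mathcal F)\to\infty$ satisfies $\mathcal R_n^*(\mathcal F)/\mathcal R_n(\mathcal F)\to1$.*

**Proof:** *Given in the appendix.*

**Remark 3** For a linear function $m(x)=\sum_jb_jx_j$, the price is $\kappa\sigma^{4/3}n^{-2/3}\sum_j|b_j|^{2/3}\int g_j^{1/3}$. The lower bound applies to every rank method, including tree ensembles that split at observed values.

Table 1 illustrates the results for Hölder balls of smoothness $\beta\ge1$. For conditional densities bounded away from zero, put $D=d+q$; then $e_n=O(n^{-2\beta/(2\beta+q)})$. For regression, put $D=d$. In both cases $\mathcal R_n$ has the classical order $n^{-2\beta/(2\beta+D)}$ (cf. Stone (1982)).

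Table 1: Effect of the empirical transformation on Hölder balls

| Smoothness | Minimax risk of rank estimators |
|---|---|
| $1\le\beta<D$ | $\{1+o(1)\}\mathcal R_n$ |
| $\beta=D$ | within a constant factor of $\mathcal R_n$ |
| $\beta>D$ | of order $n^{-2/3}$, with local constant $\Pi$ |

The estimators in Theorems 1, 2 and 4 search exponentially long lists, so they are benchmarks rather than practical procedures. We have not computed $\kappa$ numerically. Nor have we determined the constant when $\mathcal R_n$ is exactly of order $n^{-2/3}$.

## Appendix: Proofs of Theorems

Throughout, $\delta=n^{-1/3}$. We write $\theta_f(x)=f(\cdot|x)$, denote the norm of $L^2(\mathrm dy)$ by $\|\cdot\|$, and put $\|\theta\|_P^2=\int\|\theta(x)\|^2P(\mathrm dx)$.

Estimators are truncated to $[0,B]$, which cannot increase the loss. Losses are then bounded, so we may assume that $n$ is large. Randomized estimators are allowed, because averaging over the randomization does not increase the risk and preserves the rank form.

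We use two entropy bounds (van der Vaart and Wellner (1996), Theorems 2.7.1 and 2.7.5):

- A bounded, uniformly Lipschitz family of functions on $[0,1]$ has a $\delta$-net of size $e^{C/\delta}$ in the supremum norm.
- The nondecreasing functions from $\mathbb R$ to $[0,1]$ have a $\delta$-net of size $e^{C_v/\delta}$ in $L^v(Q)$, for every probability measure $Q$ and $1\le v<\infty$.

### Proof of Theorem 1

We need three lemmas. The first is the standard bound for hold-out selection.

**Lemma 1** *Let $\theta_1,\dots,\theta_M$ be fixed candidates bounded by $B$. Let $\hat\jmath$ minimize the sum of $\|\theta_j(X_i)\|^2-2\theta_j(X_i)(Y_i)$ over $k$ observations. For $0<\eta\le1$,*
$$E\|\theta_{\hat\jmath}-\theta_f\|_P^2\le(1+\eta)\min_j\|\theta_j-\theta_f\|_P^2+\frac{C(B)\log M}{\eta k}.$$

*Proof.* Let $Z_j$ be the criterion of $\theta_j$ minus that of $\theta_f$ at one observation, and let $\bar Z_j$ be its sample mean. Then $EZ_j=D_j:=\|\theta_j-\theta_f\|_P^2$. Since $Z_j$ is bounded and $f\le B$, there is $C\ge1$ with
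$$E|Z_j|^v\le v!\,C^vD_j,\qquad v=2,3,\dots\tag{4}$$
For $t=\eta/(4C^2)$ this gives $Ee^{-tZ_j}\le\exp\{-t(1-\eta/2)D_j\}$. Hence $E\max_j\{(1-\eta/2)D_j-\bar Z_j\}\le(tk)^{-1}\log M$. The result follows because $E\bar Z_{\hat\jmath}\le\min_jD_j$. □

**Lemma 2** *Let $W_1,\dots,W_M$ be independent with law $\Lambda$, and independent of a random element $Z$. Let $h(z,\cdot)$ be a probability density with respect to $\Lambda$ for each $z$, and let $0\le\phi\le b$. Then*
$$E\min_{j\le M}\phi(Z,W_j)\le E\int\phi(Z,w)h(Z,w)\Lambda(\mathrm dw)+\frac bME\int h(Z,w)^2\Lambda(\mathrm dw).$$

*Proof.* Fix $z$ and $t$. Put $F=\{w:\phi(z,w)\le t\}$, $a=\int_Fh\,\mathrm d\Lambda$ and $v=M^{-1}\int h^2\mathrm d\Lambda$. The Cauchy–Schwarz inequality gives $M\Lambda(F)\ge a^2/v$. Therefore
$$\Pr\{\min_j\phi(z,W_j)>t\}=\{1-\Lambda(F)\}^M\le\frac1{1+M\Lambda(F)}\le\frac v{v+a^2}\le1-a+v.$$
The last inequality is equivalent to $va(1-a)\le a^2(1-a)+v^2$, which follows from $va\le a^2+v^2$. Now integrate over $t\in[0,b]$ and over $z$. □

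Split the data into a *reference* sample $X_1,\dots,X_k$ with $k=\lfloor\eta n/4\rfloor$, a *validation* sample of size $k$, and a *working* sample of size $n'=n-2k$. Let $\nu_j(x)$ be the number of reference points whose $j$th coordinate is at most $x_j$. It is determined by $G_n(x)$ and the $G_n(X_i)$.

Let $X\sim P$, and let $V$ be uniform on $[0,1]^d$, independent of each other and of the data. We write $E'$ for expectation over $(X,V)$ only.

**Lemma 3** *There is a list $\mathcal S$ of at most $e^{C/\delta}$ maps $S(x,v)\in[0,1]^d$, determined by the ranks of the reference sample and depending on $x$ only through the $\nu_j(x)$, with the following property. For every $P$, outside a set of reference samples of probability $C\delta^2$, there are $S\in\mathcal S$ and a weight $r=r(X,V)$ such that $\widetilde X=S(X,V)$ satisfies*
$$0\le r\le1+C\delta^{1/2},\qquad r=0\ \text{ if }\ |\widetilde X-X|>n^{-3/10},\qquad E'(r-1)^2+E'|\widetilde X-X|^2\le C\delta^2.\tag{5}$$
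*For the designs in* (a), *we can also arrange that $E'[r\,1\{\widetilde X\in\cdot\}]=P$.*

*Proof.* The list is the union of two lists.

*General designs.* We treat one coordinate and omit its index. Let $x_{(1)}\le\dots\le x_{(k)}$ be the ordered reference values, with $x_{(0)}=0$ and $x_{(k+1)}=1$. Put $n_0=0$, $n_l=\nu(x_{(l)})$ for $1\le l\le k$, and $n_{k+1}=k$. Let $Q$ be the empirical distribution of $n_0,\dots,n_k$.

Take a $\delta$-net in $L^{40}(Q)$ of the nondecreasing functions with values in $[0,1]$, and list the maps $x\mapsto S_0(\nu(x))$ with $S_0$ in the net. For the analysis, choose $S_0$ within $\delta$ of $l\mapsto x_{(l)}$. Then $|\widetilde X-X|\le\Delta_1+\Delta_2$, where
$$\Delta_1=|S_0(\nu(X))-x_{(\nu(X))}|,\qquad\Delta_2=X-x_{(\nu(X))}\in[0,1].$$

Represent $X$ and the reference values as quantile transforms of uniform variables. Let $s_0,\dots,s_k$ be the spacings of the reference uniforms. If the uniform variable of $X$ lies in the $l$th spacing, then $x_{(l)}\le X\le x_{(l+1)}$. It follows that $\nu(X)\in\{n_l,n_{l+1}\}$ and $\Delta_2\le x_{(l+1)}-x_{(l)}$, also in the presence of ties. Using the Cauchy–Schwarz inequality for $\Delta_1$, we get
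$$E'\Delta_1^{20}\le C\Big\{(k+1)\sum_ls_l^2\Big\}^{1/2}\delta^{20},\qquad E'\Delta_2\le\max_ls_l.$$

With probability $1-O(1/k)$ we have $(k+1)\sum s_l^2\le12$ and $\max s_l\le2k^{-1}\log k$. The first bound follows from Chebyshev's inequality in the exponential representation of spacings, and the second from a union bound. On this event $E'|\widetilde X-X|^2\le C\delta^2$, and
$$E'1\{|\widetilde X-X|>n^{-3/10}\}\le C(\delta n^{3/10})^{20}+Cn^{-7/10}\log n\le C\delta^2.$$
Take the product of the $d$ lists, and put $r=1\{|\widetilde X-X|\le n^{-3/10}\}$.

*Designs in* (a). Each $\log g_j$ is $B$-Lipschitz, and the copula density $c$ is Lipschitz and bounded away from zero. Let $K=\lceil1/\delta\rceil$, and put
$$l_j(x)=\max\{1,\lceil K\nu_j(x)/k\rceil\},\qquad\widetilde U_j=\{l_j(X)-V_j\}/K,\qquad\widetilde X_j=T_j^\circ(\widetilde U_j).$$
Here $T_j^\circ$ is the quantile function of a density $g_j^\circ$ that ranges over a uniform $\delta$-net of the densities with $B$-Lipschitz logarithm. For the analysis, choose $g_j^\circ$ within $\delta$ of $g_j$.

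Write $X=T(U)$, where $T=(T_1,\dots,T_d)$ acts coordinatewise and $U$ has density $c$. The event $\{l_j(X)=l\}$ says that $U_j$ lies in an interval, whose length we denote by $(1+\zeta_{jl})/K$. For fixed $j$, these lengths are distributed as $\Gamma_l/\sum_{l'}\Gamma_{l'}$, with independent gamma variables of shapes $k/K+O(1)$.

The variables $(\Gamma_l-k/K)/(k/K)^{1/2}$ have bounded eighth moments. By the fourth moment inequality, the average of their squares is at most $C$ with probability $1-O(K^{-2})$. Since $K/k=O(\delta^2)$, on this event
$$K^{-1}\sum_l\zeta_{jl}^2\le C\delta^2.$$
Consequently $\max_l|\zeta_{jl}|\le C\delta^{1/2}$, and the right endpoint of the $l$th interval is within $C\delta$ of $l/K$.

Thus $|\widetilde U-U|\le C\delta$ and $|\widetilde X-X|\le C\delta$. On the cell with indices $(l_1,\dots,l_d)$, the density of $\widetilde U$ is $c(u)\{1+O(\delta)\}\prod_j(1+\zeta_{jl_j})$. So the density of $\widetilde X$ is
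$$\widetilde g(x)=g(x)\{1+O(\delta)\}\prod_j(1+\zeta_{jl_j}).$$
The weight $r=g(\widetilde X)/\widetilde g(\widetilde X)$ has all the required properties. □

We now define $\widehat f^*$. Put $p=1-\eta/4$, and let $\Lambda$ be the law of $n'$ independent Bernoulli($p$) variables. Attach an independent copy $V_i$ of $V$ to each working observation.

For $S\in\mathcal S$ and $w\in\{0,1\}^{n'}$, let $\widehat\theta_{S,w}$ be the estimator $\widehat f$ computed from the first $N$ pairs $(S(X_i,V_i),Y_i)$ with $w_i=1$. Set it to zero if there are fewer than $N$ such pairs. Put
$$\theta_{S,w}(x)=\int\widehat\theta_{S,w}(S(x,v))\,\mathrm dv.$$
Draw $W_1,\dots,W_M$ from $\Lambda$, where $M=\lceil ne^{C_1/\delta}\rceil$ and $C_1$ is the constant in (6) below. Apply Lemma 1 on the validation sample to all the candidates $\theta_{S,W_j}$. The result is a rank estimator, and the selection term in Lemma 1 is $O(\delta^{-1}/n)=O(\delta^2)$.

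It remains to show that some candidate is good. Condition on a reference sample outside the exceptional set, and take $S$ and $r$ from Lemma 3. Put $\bar r=E'r=1+O(\delta)$ and $\widetilde P=\bar r^{-1}E'[r1\{\widetilde X\in\cdot\}]$. For a working observation, define
$$\rho=\frac{f(Y|\widetilde X)}{f(Y|X)},\qquad\pi=\min(1,pr\rho).$$
Let $Z$ consist of the working sample and the $V_i$. Let $h(Z,\cdot)$ be the density, with respect to $\Lambda$, of independent Bernoulli($\pi_i$) variables. By (1) and (5), $E(\pi-p)^2\le E(r\rho-1)^2\le C\delta^2$. Hence
$$E\int h^2\,\mathrm d\Lambda=\Big\{1+\frac{E(\pi-p)^2}{p(1-p)}\Big\}^{n'}\le e^{C_1/\delta},\tag{6}$$
with $C_1$ depending only on $d,B,\eta$.

Suppose for the moment that $w$ is drawn from $h(Z,\cdot)$. Given $w$, the retained pairs $(\widetilde X_i,Y_i)$ are independent, with common law $E[\pi1\{(\widetilde X,Y)\in\cdot\}]/E\pi$. For every measurable set $F$,
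$$E[\pi1_F(\widetilde X,Y)]\le pE[r\rho1_F(\widetilde X,Y)]=p\bar r\iint1_F(x,y)f(y|x)\,\mathrm dy\,\widetilde P(\mathrm dx).$$
For large $n$ we have $pr\le(1+p)/2<1$. Thus $(pr\rho-1)_+\le C1\{r>0\}(\rho-1)^4$, and (1) and (5) give
$$0\le p\bar r-E\pi=E(pr\rho-1)_+\le Cn^{-6/5}.$$
The law of $N$ retained pairs is therefore at most $(p\bar r/E\pi)^N=1+O(n^{-1/5})$ times the law of a genuine sample from $(f,\widetilde P)$. Also $n'E\pi\ge N+\eta n/8$ for large $n$. By Hoeffding's inequality, the probability that fewer than $N$ pairs are retained is exponentially small.

Apply Lemma 2 to $\phi(Z,w)=\|\widehat\theta_{S,w}-\theta_f\|_{\widetilde P}^2$. It gives
$$E\min_j\phi(Z,W_j)\le\{1+O(n^{-1/5})\}R(\widehat f;f,\widetilde P)+C/n.\tag{7}$$

By (1), $\theta_f$ is Lipschitz. For any fixed $\eta'>0$, Jensen's inequality and (5) give
$$\|\theta_{S,w}-\theta_f\|_P^2\le(1+\eta')E'\|\widehat\theta_{S,w}(\widetilde X)-\theta_f(\widetilde X)\|^2+C\delta^2\le(1+\eta')^2\bar r\,\phi(Z,w)+C\delta^2.$$
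In the last step we used that $r<1/(1+\eta')$ has probability $O(\delta^2)$, by Chebyshev's inequality.

Combine this with (7) and Lemma 1, using $\eta'=\eta/10$ both here and in the lemma. The exceptional reference samples contribute $O(\delta^2)$. This proves (b). It also proves (a), since in that case $\widetilde P=P$. □

### Proof of Theorem 2

The first inequality is immediate. For the second, by Theorem 1(b) and a rescaling of $\eta$, it suffices to prove that for $\eta<1/6$ and $N=\lfloor(1-\eta)n\rfloor$,
$$\mathcal R_N(\mathcal F)\le\frac{1+\eta}{1-3\eta}\mathcal R_n(\mathcal F)+C\Big(e_n+\frac{\log n}n\Big).\tag{8}$$

Take any estimator for sample size $n$. From $N$ observations, reserve $\lfloor\eta n\rfloor$ for validation. Toss $n$ coins with probability $1-3\eta$ of heads. Fill the positions showing heads with the remaining observations, which suffice except with exponentially small probability. Fill each other position $i$ with an artificial pair $(0,w_i)$.

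If $w$ had density $\prod_if(w_i|0)$, the result would agree, outside that exceptional event, with a sample from $f$ and the design $P'$ that mixes $P$ and the point mass at $0$ with weights $1-3\eta$ and $3\eta$. Note that $\|\cdot\|_P^2\le\|\cdot\|_{P'}^2/(1-3\eta)$.

Let $q_1,\dots,q_{N_0}$ be an $\varepsilon$-net of $\{f(\cdot|0):f\in\mathcal F\}$, and let $\Lambda$ be the uniform mixture of the product laws $q_j^{\otimes n}$. Since $q_j\ge1/B$, the density $h$ of $f(\cdot|0)^{\otimes n}$ with respect to $\Lambda$ satisfies
$$\int h^2\,\mathrm d\Lambda\le N_0(1+B\varepsilon^2)^n.$$
Draw $M=\lceil nN_0e^{Bn\varepsilon^2}\rceil$ vectors $w$ from $\Lambda$, compute the estimator on each completed sample, and select on the validation sample. Lemmas 2 and 1, followed by optimization over $\varepsilon$, give (8). □

### Proof of Theorem 3

We first collect the facts needed about model (2). Defining an exact constant through a rescaled Gaussian problem is a classical device; see Donoho and Johnstone (1998). For now, $\kappa$ means the supremum of $s^{-4/3}\mathcal M(s)$, which is clearly positive.

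**Lemma 4** (i) *For every $\kappa'<\kappa$, there are $s_0>0$ and a prior on finitely many smooth bijections $\varphi$ of $[0,1]$ with $\varphi'>0$, whose Bayes risk in* (2) *at $s=s_0$ exceeds $\kappa's_0^{4/3}$.*

(ii) *Let $Z\sim N_K(t,Ks^2\,\mathrm{Id})$ with $0\le t_1\le\dots\le t_K\le H$. There is a prior on this set whose posterior mean $\widehat t$ satisfies $K^{-1}\sum_aE(\widehat t_a-t_a)^2\le\kappa(Hs^2)^{2/3}$ for all such $t$.*

*Proof.* (i) Choose $s_0$ with $\mathcal M(s_0)>\kappa's_0^{4/3}$. The parameter set is compact in $L^2$, and the stated bijections are dense in it. The risk functions of $[0,1]$-valued estimators are uniformly Lipschitz in $\varphi$. So a sufficiently fine finite net has almost the same minimax risk, and the minimax theorem supplies the prior.

(ii) Restrict (2) to step functions on $K$ equal intervals, with values in $[0,H]$. The interval averages are sufficient and have the law of $Z$. By scaling, the minimax risk is at most $H^2\mathcal M(s/H)\le\kappa(Hs^2)^{2/3}$. Since the parameter set is compact, the posterior mean for a least favourable prior is minimax. □

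Placing $k$ independent rescaled copies of a prior along the diagonal of the unit square shows that $\mathcal M(sk^{-3/2})\ge k^{-2}\mathcal M(s)$. Since $\mathcal M$ is nondecreasing, the supremum defining $\kappa$ is also the limit as $s\to0$.

Let $c$ be the copula density of $P$, which is continuous. Put $\bar A_j=A_j\circ T_j$, $\bar I_j=I_j\circ T_j$ and $w_j=\bar A_j\bar I_j^{-2/3}$. The function $w_j$ is bounded and continuous because $\bar A_j\le B\bar I_j$. A change of variables in (3) gives
$$\Pi(f,P)=\kappa\sum_j\int_0^1w_j(u)\,T_j'(u)^{2/3}\,\mathrm du.\tag{9}$$
With $\psi_j=\partial_j\log f$, smoothness gives, uniformly in $x$,
$$\frac{f(\cdot|x')}{f(\cdot|x)}-1=\sum_j\psi_j(x,\cdot)(x_j'-x_j)+o(|x'-x|)\quad\text{in }L^3(f(\cdot|x)).\tag{10}$$

Take $s_0$ and the prior from Lemma 4(i). Let $F_j$ be a finite union of closed intervals on which $\bar I_j>0$, and put
$$\lambda_j(u)=\{s_0^2\,\bar I_j(u)\,T_j'(u)^2\}^{-1/3},\qquad H_j(u)=\lambda_j(u)T_j'(u).$$
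Tile $F_j$, up to a set of length $O(\delta)$, with consecutive blocks $[a,a']$, where $a'=a+\lambda_j(a)\delta$. On each block set
$$T_{nj}(a+z(a'-a))=T_j(a)+\{T_j(a')-T_j(a)\}\varphi(z),\qquad0\le z\le1,$$
with $\varphi$ drawn from the prior independently for all blocks and coordinates. Set $T_{nj}=T_j$ elsewhere. Every sequence of realizations defines designs local to $P$.

Write $X_i=T_n(U_i)$, where $U_i$ has density $c$. A rank estimator evaluated at $T_n(u)$ is a function of $u$ and the pairs $(U_i,Y_i)$, and this function does not depend on $T_n$. Its average risk is therefore at least
$$\int E\operatorname{Var}\{\theta_f(T_n(u))\mid(U_i,Y_i)_{i\le n}\}\,c(u)\,\mathrm du,\tag{11}$$
where $\operatorname{Var}$ is the expected squared distance from the conditional mean.

Fix $u$. Let $J$ be the set of $j$ for which $u_j$ lies in a block, and let $z_j$ be its relative position in that block. Reveal the functions $\varphi$ of all other blocks, which can only reduce the expected variance. What remains is a finite parameter $\omega=(\varphi_j)_{j\in J}$.

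Let $1+\xi_\omega$ be the likelihood ratio of one observation, relative to the parameter with every $\varphi_j=\mathrm{id}$. The variable $\xi_\omega$ has mean zero and vanishes outside $|J|$ slabs of probability $O(\delta)$. Two of these slabs intersect in a set of probability $O(\delta^2)$. Since $n\delta^3=1$ and $\lambda_jH_j^2\bar I_j=s_0^{-2}$, expansion (10) gives
$$nE\xi_\omega\xi_{\widetilde\omega}=s_0^{-2}\sum_{j\in J}\int_0^1(\varphi_j-\mathrm{id})(\widetilde\varphi_j-\mathrm{id})+o(1),\qquad nE|\xi_\omega|^3=O(\delta).$$
These bounds are uniform in $u$ and in the revealed functions. By the central limit theorem and a Taylor expansion of the logarithm, the sample likelihood ratios $L_\omega$ converge jointly in law to those of $|J|$ independent copies of (2).

With prior weights $p_\omega$, the Bayes risk for estimating a function $\vartheta(\omega)$ equals
$$\frac12\sum_{\omega,\widetilde\omega}\|\vartheta(\omega)-\vartheta(\widetilde\omega)\|^2\,E\frac{p_\omega L_\omega\,p_{\widetilde\omega}L_{\widetilde\omega}}{\sum_{\omega'}p_{\omega'}L_{\omega'}}.$$
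By Fatou's lemma, the lower limit of each expectation is at least its Gaussian value. In our case,
$$\vartheta(\omega)-\vartheta(\widetilde\omega)=\delta\sum_{j\in J}\partial_j\theta_f(T(u))H_j(u_j)(\varphi_j-\widetilde\varphi_j)(z_j)+o(\delta).$$
In the Gaussian experiment the $\varphi_j$ are independent a posteriori. Let $\mu(z)$ be the expected posterior variance of $\varphi(z)$ there, so that $\int\mu>\kappa's_0^{4/3}$. The expected variance in (11) is then at least
$$\delta^2\Big\{\sum_{j\in J}A_{jj}(T(u))H_j(u_j)^2\mu(z_j)-o(1)\Big\},$$
uniformly in $u$.

Now $H_j^2s_0^{4/3}=(T_j'/\bar I_j)^{2/3}$. Integrating block by block, we find that the lower limit of $\delta^{-2}$ times (11) is at least
$$\kappa'\sum_j\int_{F_j}w_j\,(T_j')^{2/3}.$$
For each $n$, choose a realization whose risk is at least the average.

For one $f$ that depends on $x$, compare this bound with Theorem 1(b) for $\widehat f\equiv f$. It follows that the admissible values of $\kappa'$ are bounded, so $\kappa<\infty$. Finally, take $\kappa'$ close to $\kappa$ and $F_j$ close to $\{\bar I_j>0\}$. By (9), the theorem follows. □

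### Proof of Theorem 4

By Lemma 1, a list of $\exp(a/\delta)$ candidates can be searched at a cost $O(a\delta^2)$. We use this, with $a$ small, to guess a coarse description of $f$ and $T_n$. What remains is a collection of small Gaussian isotonic problems.

Fix $0<\eta<1/2$ and an integer $\lambda\ge2$. Take reference and validation samples of size $\lfloor\eta n/2\rfloor$, and a working sample of the remaining size $n'$. Put $\ell=1/\lceil1/(\lambda\delta)\rceil$ and $\lambda'=n'\ell\delta^2$, so that $\lambda'\to(1-\eta)\lambda$.

Divide $[0,1]$ into blocks of length $\ell$, with left endpoints $u_b=b\ell$. In each coordinate, assign a point to a block, and later to a bin within it, according to the value of the reference empirical distribution function.

Write $X=T_n(U)$ as before. By the Dvoretzky–Kiefer–Wolfowitz inequality, outside an event of probability $o(\delta^2)$, all blocks and bins correspond to intervals of $U_j$ whose endpoints are within $n^{-2/5}=o(\delta)$ of the nominal ones. We condition on such a reference sample. Below, $o(1)$ is uniform over these samples and over blocks, and $C$ depends only on $d$ and $B$.

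**The candidates.** A candidate is indexed by three items.

1. An element $f^\circ$ of a uniform net of $\mathcal F$ with radius $o(\delta)$ and log-cardinality $o(1/\delta)$. Such nets exist by the entropy assumption.
2. For each $j$, two nondecreasing sequences $(t_{jb})_{0\le b\le1/\ell}$ and $(\mu_{jb})_{0\le b<1/\ell}$ in $(\delta/\lambda)\mathbb Z\cap[0,1]$.
3. For each $j$, two step functions $\widehat I_j>0$ and $\widehat\chi_j$ on $\lceil\log n\rceil$ equal intervals, with values in $n^{-1}\mathbb Z\cap[-n,n]$.

There are at most $(C\lambda^2)^{1+1/\ell}$ choices for each sequence in item 2. For large $n$, the logarithm of the number of candidates is therefore at most $C\delta^{-1}\lambda^{-1}\log\lambda$.

For a point $x$ that lies in blocks $b_1,\dots,b_d$, put $x^\circ=(t_{1b_1},\dots,t_{db_d})$. For block $b$ of coordinate $j$, put $H=\lceil(t_{j,b+1}-t_{jb})/\delta\rceil+1$, and divide the block into $K=\lambda H^2$ equal bins. With $\psi_j^\circ=\partial_j\log f^\circ$, compute from the working sample
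$$Z_a=\frac K{n'\ell\delta}\sum_{i:\,X_i\text{ in bin }a}\psi_j^\circ(X_i^\circ,Y_i)-\widehat\chi_j(u_b),\qquad a=1,\dots,K.$$

Write $\widehat I=\widehat I_j(u_b)$. Apply the rule of Lemma 4(ii) to $Z/\widehat I$ with $s^2=1/(\widehat I\lambda')$, and call the result $\widehat t$. Add a common constant to its entries so that their average is $(\mu_{jb}-t_{jb})/\delta$. These values define a step function $\widehat\tau_j$ on the bins. The candidate is the truncation of
$$\theta(x)=\theta_{f^\circ}(x^\circ)+\delta\sum_j\partial_j\theta_{f^\circ}(x^\circ)\,\widehat\tau_j(x).$$
Selection by Lemma 1 gives a rank estimator that depends only on $\mathcal F$, $\eta$ and $\lambda$.

**A good candidate.** Take $f^\circ$ nearest to $f$. By equicontinuity, the derivatives of $f^\circ$ converge uniformly to those of $f$. Let the $t_{jb}$ be the values of $T_{nj}$ at the actual block endpoints, and let $\mu_{jb}$ be its average over block $b$, all rounded down to the grid.

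On block $b$, the function $\tau_j=(T_{nj}-t_{jb})/\delta$ is nondecreasing with values in $[0,H]$. If $D_{jb}$ is the average slope of $T_{nj}$ on the block, then
$$H\le\lambda D_{jb}+3+o(1).\tag{12}$$
In particular, $H$ and $K$ are bounded as $n\to\infty$.

The functions
$$\chi_j(u_j)=\sum_{l\ne j}\int I_{jl}(T(u))\,\tau_l(u_l)\,c(u)\,\mathrm du_{-j}$$
are bounded and equicontinuous, uniformly in $n$. So we can choose item 3 with $\widehat\chi_j=\chi_j+o(1)$ and $\bar I_j<\widehat I_j\le\bar I_j+o(1)$ uniformly.

For $x=T_n(u)$, the identity $\int\partial_jf^\circ\,\mathrm dy=0$ and the bound $f-f^\circ=o(\delta)$ give
$$E[\psi_j^\circ(x^\circ,Y)\mid X=x]=\int\psi_j^\circ(x^\circ,y)\{f(y|x)-f^\circ(y|x^\circ)\}\,\mathrm dy=\delta\sum_lI_{jl}(T(u))\tau_l(u_l)+o(\delta).\tag{13}$$
The conditional second moment is $I_{jj}(T(u))+o(1)$, and the absolute third moment is bounded. Let $\bar\tau_a$ be the average of $\tau_j$ over bin $a$. Then
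$$EZ_a=\widehat I\bar\tau_a+o(1),\qquad\operatorname{Cov}(Z)=\frac{K\widehat I}{\lambda'}\,\mathrm{Id}+o(1).$$
The absolute third moments of the independent summands of $Z$ add up to $O(\delta)$. By the central limit theorem, the law of $Z$ is within $o(1)$ of $N_K(\widehat I\bar\tau,(K\widehat I/\lambda')\mathrm{Id})$ in the bounded Lipschitz metric.

As a function of $Z$, the rule $\widehat t$ is a posterior mean with weights proportional to
$$\exp\Big\{\frac{\lambda'}K\sum_a\big(t_aZ_a-\widehat It_a^2/2\big)\Big\}.$$
Its Jacobian is $\lambda'/K$ times a posterior covariance matrix on $[0,H]^K$. Thus the rule is bounded and Lipschitz, uniformly in the prior and in $\widehat I>0$. Lemma 4(ii) now gives
$$K^{-1}\sum_aE(\widehat t_a-\bar\tau_a)^2\le\kappa\{H/(\widehat I\lambda')\}^{2/3}+o(1).$$

Regard $e_j=\widehat\tau_j-\tau_j$ as a function of $u_j$. By the recentring, its block average is at most $1/\lambda+o(1)$ in absolute value. The recentring does not change its variance over the block. The variation of $\tau_j$ within the bins contributes at most $H^2/K=1/\lambda$ to that variance, up to $o(1)$. Hence the expected block average of $e_j^2$ is at most
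$$\kappa\{H/(\widehat I\lambda')\}^{2/3}+2/\lambda+o(1).\tag{14}$$

**The risk.** A Taylor expansion gives
$$\delta^{-2}\|\theta-\theta_f\|_{P_n}^2\le\sum_j\int\bar A_je_j^2+\sum_{j\ne l}\int A_{jl}(T(u))\,e_j(u_j)e_l(u_l)\,c(u)\,\mathrm du+o(1).$$
The function $(A_{jl}\circ T)\,c$ is uniformly continuous and the $e_j$ are bounded. In the terms with $j\ne l$ we may therefore replace $e_j$ and $e_l$ by their block averages. These terms total at most $C\lambda^{-2}+o(1)$.

By (12) and (14), the expectation of the first sum is at most
$$\kappa(1-\eta)^{-2/3}\sum_j\sum_b\ell\,w_j(u_b)D_{jb}^{2/3}+C\lambda^{-2/3}+o(1).$$
Apply Jensen's inequality to the concave function $D\mapsto D^{2/3}$ on each interval of a fixed partition of $[0,1]$. Use $T_{nj}\to T_j$, and then refine the partition. Since $w_j$ and $T_j'$ are continuous,
$$\limsup_n\sum_b\ell\,w_j(u_b)D_{jb}^{2/3}\le\int_0^1w_j\,(T_j')^{2/3}.$$

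By (9) and Lemma 1, the selected estimator satisfies
$$\limsup_nn^{2/3}R(\widehat f_n;f,P_n)\le(1+\eta)(1-\eta)^{-2/3}\Pi(f,P)+C\lambda^{-2/3}+\frac{C\log\lambda}{\eta^2\lambda}.$$
Formula (9) also shows that $\Pi\le C$. Choosing first $\eta$ small and then $\lambda$ large completes the proof. □

### Proof of Theorem 5

Let $f(\cdot|x)$ be the $N(m(x),\sigma^2)$ density. Take $\theta_f=m$, let $\|\cdot\|$ be the absolute value, and truncate estimators to $[-B,B]$. The previous proofs used the particular estimation problem in four places.

First, in Lemma 1 we use the criterion $\theta(X)^2-2\theta(X)Y$. With $\Delta=\theta_j-m$, we have $Z_j=\Delta(X)^2-2\sigma\Delta(X)\xi$, so (4) holds.

Second, with $a=\{m(x')-m(x)\}/\sigma$, the likelihood ratio $f(Y|x')/f(Y|x)$ equals $\exp(a\xi-a^2/2)$ when $X=x$. This is $1+a\xi+O(a^2)$ in $L^4$ for bounded $a$, which gives (1) with a constant depending on $B$ and $\sigma$. In smooth models it also gives (10), with $\psi_j(x,y)=\partial_jm(x)\{y-m(x)\}/\sigma^2$. The Lipschitz property of $\theta_f$ holds by assumption.

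Third, in the proof of Theorem 2 we take the $q_j$ to be normal densities whose means form a grid of mesh $1/n$ in $[-B,B]$. Then $\int h^2\,\mathrm d\Lambda\le Cn$, so (8) holds without $e_n$.

Fourth, $A_{jl}=\partial_jm\,\partial_lm$ and $I_{jl}=A_{jl}/\sigma^2$. Thus $w_j=\sigma^{4/3}\bar A_j^{1/3}$ is bounded and continuous. Expansion (13) follows from
$$E[\psi_j^\circ(x^\circ,Y)\mid X=x]=\sigma^{-2}\partial_jm^\circ(x^\circ)\{m(x)-m^\circ(x^\circ)\},$$
and the statements about second and third moments follow from normality.

All other steps are unchanged. Substituting $I_j=A_j/\sigma^2$ in (3) gives the stated formula for $\Pi(m,P)$. □
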